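\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cc}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A Cepstral Hannan--Rissanen Criterion for Fractional ARMA Models\\
with an Unknown Number of Spectral Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

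\begin{abstract}
We study order selection for an ARMA model multiplied by an unknown number \(r\) of fractional factors, whose frequencies \(\omega\) and exponents \(d_\omega\) are also unknown. These factors may change with the sample size \(n\); the causal and invertible ARMA part is fixed. The innovations are independent and sub-Gaussian, and the exponents are bounded. The series is either stationary or started at zero, in which case unit roots are allowed. We construct a two-stage selector with nearly linear arithmetic cost. Let \(\Delta_\omega\) be the distance from \(\omega\) to the nearest other singular frequency. If every \(nd_\omega^2\Delta_\omega\) exceeds a fixed power of \(\log n\), then with high probability the first stage finds \(r\) exactly and estimates each frequency and exponent with errors \((nd_\omega^2)^{-1}\) and \((n\Delta_\omega)^{-1/2}\), up to logarithms. This permits \(r\) to be nearly proportional to \(n\). If \(r\) is also below \(\sqrt n\) by a power of \(\log n\), the second stage finds both ARMA orders and estimates the coefficients with error \((r+1)/\sqrt n\), up to logarithms. Lower bounds for Gaussian series started at zero show that, in general, the two conditions and the three rates can be improved only by logarithmic factors. In particular, beyond \(r=\sqrt n\) there are models whose singularities can all be recovered although their ARMA orders cannot.
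\end{abstract}

\section{Introduction}

Huang, Chan, Chen and Ing \cite{HCCI} show that BIC recovers the orders of an ARFIMA process within a fixed rectangle, whatever the value of the memory parameter. Cai \cite{Cai} lets the rectangle grow and replaces the nonlinear fit by two linear steps, a log-periodogram regression \cite{GPH} and a Hannan--Rissanen regression \cite{HR}. In both papers the spectrum has at most one singularity, and it is known to lie at frequency zero. Seasonal and cyclical series have singularities elsewhere, and their number is then a third unknown order. We study the selection of all three orders in the model
\begin{equation}\label{eq:model}
 \Phi_0(B)\prod_{\omega\in\Omega}(1-e^{-i\omega}B)^{d_\omega}\,Y_t=\Theta_0(B)\varepsilon_t .
\end{equation}
Here \(\Omega=-\Omega\) is an unknown set of \(r\ge0\) frequencies, \(d_\omega=d_{-\omega}\ne0\), and \(\Phi_0,\Theta_0\) have unknown degrees \(p_0,q_0\). The ARFIMA model is the case \(\Omega=\{0\}\).

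Model \eqref{eq:model} is the multi-factor Gegenbauer model of \cite{GZW,GL,WCG}. For one pole in a given parametric family, Giraitis, Hidalgo and Robinson \cite{GHR} estimate the location at rate \(1/n\). Hidalgo and Soulier \cite{HS} and Hidalgo \cite{Hidalgo} treat one pole semiparametrically. The closest work on selection is that of Leschinski and Sibbertsen \cite{LS}, who choose the number of poles of a fixed model by repeated filtering and periodogram tests. We know of no earlier result on how many singularities can be recovered, how weak or close they may be, or when the ARMA orders can still be found in their presence.

We answer these questions up to logarithmic factors. A singularity at distance \(\Delta_\omega\) from its nearest neighbour can be resolved when \(nd_\omega^2\Delta_\omega\) is large, however many others there are. The ARMA orders have a separate threshold, at \(r=\sqrt n\). One procedure attains both thresholds, without nonlinear optimization.

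The procedure rests on a formula for the cepstrum. Write the transfer function as
\begin{equation}\label{eq:transfer}
 \psi(z)=\sum_{k\ge0}\psi_kz^k=\psi_X(z)\prod_{\omega\in\Omega}(1-e^{-i\omega}z)^{-d_\omega},
 \qquad
 \log\psi_X(z)=\sum_{k\ge1}\frac{b_k}{k}z^k,
\end{equation}
with real \(b_k\). In \eqref{eq:model}, \(\psi_X=\Theta_0/\Phi_0\). The Taylor coefficients \(c_k\) of \(\log\psi\) satisfy
\begin{equation}\label{eq:cepstrum}
 kc_k=b_k+\sum_{\omega\in\Omega}d_\omega e^{-ik\omega},\qquad k\ge1 .
\end{equation}
Thus \((kc_k)\) is the Fourier sequence of a signed measure with an atom of mass \(d_\omega\) at each singularity and a density that carries the short-memory part. Our first stage locates the atoms. Our second stage cuts them out and reads the density in between. No estimated fractional filter is applied to the data, so the errors in the \(r\) exponents do not accumulate.

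Several ingredients are borrowed. Cepstral and log-periodogram treatments of Gegenbauer models appear in \cite{HT,MH}. Localized high-pass kernels are used to detect singularities of periodic functions in \cite{MP}. Preferring the shortest significant interval is an idea from change-point analysis \cite{BCF}, where detection conditions of the same form as ours occur \cite{VFLR}. We average periodograms over blocks as in \cite{Welch}, and our taper is a discrete version of Ingham's construction \cite{Ingham}. Pooling and tapering are used for non-Gaussian log-periodograms in \cite{Velasco}. In contrast to that work, we need no smoothness of the innovation law.

We consider two versions of the process, the \emph{zero-start} version and the \emph{stationary} version:
\begin{equation}
 Y_t=\sum_{k=0}^{t-1}\psi_k\varepsilon_{t-k}
 \qquad\text{and}\qquad
 Y_t=\sum_{k=0}^{\infty}\psi_k\varepsilon_{t-k},
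 \qquad 1\le t\le n .
\end{equation}
The procedure is the same for both. Frequencies lie in \(\T=\R/2\pi\mathbb Z\), and for a frequency \(x\) we write \(|x|\) for its distance to zero in \(\T\). Put
\[
 \ell=\lceil\log^3n\rceil,
\]
and let \(M_0\in[\ell,n/\ell^7]\) be a bandwidth chosen by the user. The model may depend on \(n\), subject to the following conditions.

\begin{assumption}\label{ass:model}
For a constant \(A\ge2\) that does not depend on \(n\):
\begin{enumerate}[label=(\roman*)]
\item The \(\varepsilon_t\) are independent, with mean zero, variance \(\sigma^2>0\) and sub-Gaussian norm at most \(A\sigma\).
\item \(0<|d_\omega|\le A\). In the stationary version, also \(d_\omega\le1/2-1/A\).
\item \(\sum_{k\ge1}|b_k|\le A\), and \(|b_k|\le A(M_0/n)^{1/2}\) for \(k\ge M_0\).
\item Distinct points of \(\Omega\) are at least \(\ell^6/n\) apart.
\end{enumerate}
\end{assumption}

Condition (iii) is semiparametric. If \(b_k=O(k^{-\gamma})\) with \(\gamma>1\), one may take \(M_0=n^{1/(2\gamma+1)}\). The second stage uses the ARMA form of \(\psi_X\).

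\begin{assumption}\label{ass:arma}
\(M_0=\ell\) and \(\psi_X=\Theta_0/\Phi_0\). The pair \((\Phi_0,\Theta_0)\) lies in a fixed compact set of coprime pairs of real polynomials with constant term one, exact degrees \((p_0,q_0)\), and no zeros in \(|z|\le1\).
\end{assumption}

Under Assumption \ref{ass:arma}, \(b_k\) decays geometrically, so (iii) holds for large \(A\) and \(n\). From now on we cap the nearest-neighbour distance at \(1/M_0\), and define
\begin{equation}\label{eq:resolvable}
 \Delta_\omega=\min\Big\{M_0^{-1},\ \min_{\omega'\in\Omega\setminus\{\omega\}}|\omega-\omega'|\Big\},
 \qquad
 \omega\text{ is \emph{resolvable} if }\ nd_\omega^2\Delta_\omega\ge\ell^{10}.
\end{equation}
When \(M_0=\ell\), the cap changes the distance by at most a logarithmic factor. If all singularities are resolvable, (iv) is automatic for large \(n\).

The powers of \(\log n\) in this paper are large. They keep the proofs short and are not proposed as finite-sample tuning rules; we report no simulations. Section \ref{sec:method} gives the selector and the main theorems, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:approx} develops the log-periodogram approximations, which are applied in Section \ref{sec:proof}.

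\section{The cepstral selector and main results}\label{sec:method}

Integrals and \(L^p\) norms on \(\T\) refer to Lebesgue measure normalized to mass one. Let \(\T_n=\{2\pi j/n:0\le j<n\}\), and write \(\av{G}=n^{-1}\sum_{\lambda\in\T_n}G(\lambda)\). We take \(n\) large throughout. If a step below is undefined, the output is arbitrary.

\subsection{Preliminary log-periodogram scan}

Set
\[
 N=\lfloor n/(2\ell+1)\rfloor,\qquad L=\lfloor n/\ell^2\rfloor,\qquad \varrho=e^{-1/n}.
\]
The polynomial
\begin{equation}\label{eq:taper}
 \prod_{j=1}^{L}\frac{1+z+\dots+z^{n_j-1}}{n_j},\qquad n_j=\lceil3L/j\rceil,
\end{equation}
has degree at most \(3L(1+\log L)<N\). Let \(g_1,\dots,g_N\) be its coefficients, padded with zeros and rescaled so that \(\sum g_t^2=1\). The transform of this taper decays exponentially. This matters because a cluster of singularities can give the spectrum an exponentially large range. For \(1\le j\le2\ell\), put
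\[
 D_j(\lambda)=\sum_{t=1}^Ng_tY_{jN+t}\,(\varrho e^{i\lambda})^{jN+t},
 \qquad
 I_1=\frac1\ell\sum_{j=1}^{\ell}|D_j|^2,
 \qquad
 I_2=\frac1\ell\sum_{j=\ell+1}^{2\ell}|D_j|^2 .
\]

Let \(w(y)=\exp\{-1/((y-1)(2-y))\}\) on \((1,2)\), and \(w=0\) elsewhere. For an integer \(M\ge2\), define
\[
 w_{M,k}=\frac{w(k/M)}{\sum_jw(j/M)},\qquad
 K_M(x)=\sum_kw_{M,k}e^{ikx},\qquad
 \nu_M(x)=\sum_kk\,w_{M,k}e^{ikx}.
\]
The scan statistic and its threshold are
\begin{equation}
 T_M(x)=\av{\nu_M(x-\cdot)\log I_1},\qquad \tau_M=\ell^4(M/n)^{1/2}.
\end{equation}
Thus \(T_M(x)\) estimates a weighted average of \(kc_ke^{ikx}\) over \(M<k<2M\).

Let \(M\) run through the powers of two in \([M_0,n/\ell^7]\), and let \(x\) run through \(\T_n\). Call the arc
\[
 J_{M,x}=\{\lambda:|\lambda-x|\le\ell/M\}
\]
\emph{significant} if \(|T_M(x)|>\tau_M\). Go through the significant arcs from shortest to longest, breaking ties by a fixed rule. \emph{Accept} an arc if it is disjoint from all arcs accepted so far. Let \(\widehat r\) be the number of accepted arcs. Their centres are the estimated frequencies.

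For a centre \(\widehat\omega\), let \(\widehat\Delta\) be the smaller of \(1/M_0\) and the distance to the nearest other centre. The estimated exponent is
\begin{equation}\label{eq:dhat}
 \widehat d=\operatorname{Re}T_M(\widehat\omega),
 \qquad M\text{ the power of two in }[4\ell/\widehat\Delta,\,8\ell/\widehat\Delta).
\end{equation}

\subsection{Masked ARMA-type selector}

This stage is run when \(\widehat r\le\sqrt n\). Put \(h=\lceil\log^2n\rceil\) and \(M_*=(\widehat r+1)\ell^2\). Let \(\mathcal E\) be the set of frequencies at distance more than \(\ell/M_*\) from every accepted arc. The \emph{mask} is the convolution
\[
 \chi=\mathbf 1_{\mathcal E}*\frac{|K_{M_*}|^2}{\|K_{M_*}\|_2^2}=\sum_{|k|\le M_*}\chi_ke^{ik\lambda},
 \qquad 0\le\chi\le1 .
\]
Let \(\Lambda\) be the operator that multiplies the \(k\)th Fourier coefficient by \(|k|\). For \(|j|\le h\), define
\begin{equation}
 \phi_j(\lambda)=\chi(\lambda)e^{-ij\lambda},\qquad
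 y_j=\av{(\Lambda\phi_j)\log I_2},\qquad
 \mathbf C=(\chi_{j-k})_{|j|,|k|\le h}.
\end{equation}
The short-memory filter is estimated by
\[
 \widehat b_k=\operatorname{Re}(\mathbf C^{-1}y)_k,\qquad
 \widehat\psi_X(z)=\exp\Big(\sum_{k=1}^h\widehat b_kz^k/k\Big).
\]

Write \([G]_k\) for the \(k\)th Taylor coefficient of \(G\). For a candidate order \((p,q)\), let
\begin{equation}
 \mathrm{RSS}(p,q)=\min_{\deg\Phi\le p,\ \Phi(0)=1}\ \sum_{k=q+1}^{h}[\Phi\widehat\psi_X]_k^2 .
\end{equation}
This is a linear least-squares problem. Up to truncation at lag \(h\), it gives the excess residual variance of the Hannan--Rissanen regression for a process with filter \(\widehat\psi_X\) and unit innovation variance. The selector \((\widehat p,\widehat q)\) minimizes
\begin{equation}
 \mathrm{HIC}(p,q)=\mathrm{RSS}(p,q)+(p+q)\pi_n,
 \qquad \pi_n=(\widehat r+1)^2\ell^{12}/n,
\end{equation}
over the growing square \(0\le p,q\le h\). Let \(\widehat\Phi\) be a minimizing polynomial at this order, and let \(\widehat\Theta\) be the Taylor polynomial of degree \(\widehat q\) of \(\widehat\Phi\widehat\psi_X\).

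The taper is obtained by fast polynomial multiplication, and all periodograms and scans by \(O(\ell)\) fast Fourier transforms. The arcs can be kept in a search tree. The mask costs \(O(n\ell^2)\) operations, and the remaining linear algebra has dimension \(O(h)\). The whole procedure therefore takes \(n(\log n)^{O(1)}\) real arithmetic operations and evaluations of elementary functions.

\subsection{Main theorems}

\begin{theorem}\label{thm:poles}
Under Assumption \ref{ass:model}, for \(n\ge n_0(A)\), the following statements hold together with probability at least \(1-n^{-2}\).
\begin{enumerate}[label=(\alph*)]
\item Every accepted arc contains a point of \(\Omega\). In particular, \(\widehat r\le r\).
\item Every resolvable \(\omega\) lies in an accepted arc that contains no other point of \(\Omega\). The centre \(\widehat\omega\) of this arc satisfies
\[
 |\widehat\omega-\omega|\le\frac{32\,\ell^9}{nd_\omega^2}.
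\]
\item If all points of \(\Omega\) are resolvable, then \(\widehat r=r\), and the exponent attached to each \(\widehat\omega\) satisfies
\[
 |\widehat d-d_\omega|\le\frac{\ell^6}{(n\Delta_\omega)^{1/2}} .
\]
\end{enumerate}
\end{theorem}

Part (b) is local. A weak singularity is found even when it lies beside a cluster of strong ones, and even when other singularities are too weak to be seen.

\begin{theorem}\label{thm:orders}
Suppose that Assumptions \ref{ass:model} and \ref{ass:arma} hold, that all points of \(\Omega\) are resolvable, and that \(r+1\le\sqrt n/\ell^7\). There is an \(n_0\), depending only on \(A\) and the compact set, such that for \(n\ge n_0\), with probability at least \(1-n^{-2}\),
\[
 (\widehat r,\widehat p,\widehat q)=(r,p_0,q_0),
 \qquad
 \|\widehat\Phi-\Phi_0\|_2+\|\widehat\Theta-\Theta_0\|_2\le\frac{(r+1)\ell^6}{\sqrt n}.
\]
\end{theorem}

In a fixed model, all singularities are eventually resolvable. The Borel--Cantelli lemma then gives the following.

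\begin{corollary}
Consider a fixed model \eqref{eq:model} satisfying Assumption \ref{ass:model}(i)--(ii) and Assumption \ref{ass:arma}. Almost surely, \((\widehat r,\widehat p,\widehat q)=(r,p_0,q_0)\) for all large \(n\), the frequencies are estimated with error \(O(\ell^9/n)\), and the exponents and ARMA coefficients with error \(O(\ell^7/\sqrt n)\).
\end{corollary}

For \(\Omega\subset\{0\}\), this is a strongly consistent ARFIMA order selector that needs neither the separation condition nor the penalty window of \cite{Cai}.

\section{Lower bounds}\label{sec:lower}

In this section the innovations are standard normal and the series is the zero-start version. The distance between two models is the total variation distance between their laws of \((Y_1,\dots,Y_n)\).

\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\alph*)]
\item In any model \eqref{eq:transfer}, subtract \(\kappa\in\R\) from the exponents at \(\omega\) and \(-\omega\), and add \(\kappa\) to those at \(\omega'\) and \(-\omega'\). Here a frequency outside \(\Omega\) has exponent zero, and changes at coinciding frequencies are added. The distance between the two models is at most \(4|\kappa|(n|\omega-\omega'|)^{1/2}\).
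\item Let \(\psi_X,\psi_X'\) be any two causal and invertible ARMA filters, with sequences \((b_k),(b_k')\). Let \(\Omega=\{2\pi j/r:0\le j<r\}\) and
\[
 d_\omega'=\frac14+\frac2r\sum_{k\ge1}(b_k-b_k')\cos k\omega .
\]
The distance between the models with transfer functions \(\psi_X(z)(1-z^r)^{-1/4}\) and \(\psi_X'(z)\prod_{\omega\in\Omega}(1-e^{-i\omega}z)^{-d'_\omega}\) is at most
\[
 \frac{8\sqrt n}{r}\sum_{k\ge1}k|b_k-b_k'| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that the distance between models with cepstra \((c_k)\) and \((c_k')\) is at most
\[
 \mathcal D=\Big\{n\sum_{k=1}^{n-1}(c_k-c_k')^2\Big\}^{1/2}.
\]
We may assume \(\mathcal D\le1\). Then \(P(z)=\sum_{k<n}(c_k-c_k')z^k\) is bounded by one on the unit circle, so \(|e^P-1|\le2|P|\) there. The first \(n\) Taylor coefficients of \(\psi/\psi'\) are those of \(e^P\). Each sample is a unit lower triangular Toeplitz transform of a standard normal vector. Hence the Kullback--Leibler divergence equals
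\[
 \frac12\sum_{k=1}^{n-1}(n-k)[\psi/\psi']_k^2\le\frac n2\|e^P-1\|_2^2\le2\mathcal D^2,
\]
and Pinsker's inequality proves the claim.

In (a), \(c_k-c_k'=2\kappa(\cos k\omega-\cos k\omega')/k\). Since \(\sum_{k\ge1}k^{-2}|e^{ikx}-1|^2\le\pi|x|\), we get \(\mathcal D^2\le4\pi n\kappa^2|\omega-\omega'|\).

In (b), put \(e_j=b_{|j|}-b'_{|j|}\) for \(j\ne0\), and \(e_0=0\). Summing over the roots of unity in \eqref{eq:cepstrum} gives
\[
 k(c_k'-c_k)=\sum_{m\ne0}e_{k-mr}.
\]
If \(j=k-mr\ne0\), then \(|m|r\le k+|j|\le2k|j|\). By Minkowski's inequality,
\[
 \Big\{\sum_k(c_k-c_k')^2\Big\}^{1/2}
 \le\sum_{j\ne0}|e_j|\,\frac{2|j|}{r}\Big(\sum_{m\ne0}m^{-2}\Big)^{1/2}
 \le\frac8r\sum_{j\ge1}j|e_j| .\qedhere
\]
\end{proof}

Recall that if two models are at distance at most \(1/2\) and a parameter differs between them by \(2\epsilon\), then every estimator has error at least \(\epsilon\), with probability at least \(1/4\), under one of them. Take \(\omega\in\Omega\setminus\{0,\pi\}\), and let \(\gamma\) be the distance to its nearest neighbour in \(\Omega\). For \(M_0=\ell\) we have \(\Delta_\omega\le\gamma\le\pi\ell\Delta_\omega\). Theorem \ref{thm:lower} has the following consequences.
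\begin{enumerate}[label=(\arabic*)]
\item \emph{Number of singularities.} Move the whole exponent \(d_\omega\) to the nearest neighbour, or to the midpoint if that neighbour is \(-\omega\). The new model has fewer singularities. If \(nd_\omega^2\gamma\to0\), no selector of \(r\) is consistent under both models.
\item \emph{Frequencies.} For resolvable \(\omega\), take \(\kappa=d_\omega\) and \(|\omega-\omega'|=(64nd_\omega^2)^{-1}\). The rate \((nd_\omega^2)^{-1}\) cannot be improved.
\item \emph{Exponents.} If the nearest neighbour is not \(-\omega\), move \(\kappa=(64n\gamma)^{-1/2}\) to it. The rate \((n\gamma)^{-1/2}\) cannot be improved.
\item \emph{ARMA orders.} In (b), fix two ARMA filters of different orders, and let \(r/\sqrt n\to\infty\) with \(r\le n/\ell^{11}\). For large \(n\), all singularities of both models are resolvable, so Theorem \ref{thm:poles} recovers them. The distance between the models tends to zero, so no selector of \((p_0,q_0)\) is consistent under both.
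\item \emph{ARMA coefficients.} Near a given ARMA filter with \(p_0+q_0\ge1\), the sum in (b) is bounded by a constant times the change in the coefficients. For \(1\le r=o(\sqrt n)\), the rate \(r/\sqrt n\) therefore cannot be improved.
\end{enumerate}

\section{Approximation theory}\label{sec:approx}

Assumption \ref{ass:model} is now in force. Rescaling the data adds a constant to \(\log I_1\) and \(\log I_2\) and does not affect the procedure, so we take \(\sigma=1\). Constants \(c,C>0\) depend only on \(A\). A quantity is \emph{negligible} if it is \(O(n^{-k})\) for every fixed \(k\), uniformly in the model and in all indices. An example is \(n^Ce^{-c\sqrt\ell}\). An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Polynomially many such events hold simultaneously w.o.p.

\subsection{Concentration and trigonometric approximation}

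We use two published inequalities. The Hanson--Wright inequality \cite[Theorem 1.1]{RV} states that, for a real matrix \(\mathbf Q\),
\[
 \Pp\{|\varepsilon^\top\mathbf Q\varepsilon-\operatorname{tr}\mathbf Q|>x\}
 \le2\exp\{-c\min(x^2/\|\mathbf Q\|_F^2,\ x/\|\mathbf Q\|_{\op})\}.
\]
Suppose that \(X\in\Cc^\ell\) is linear in the innovations and \(\Gamma=\E XX^*\). Then \(\|X\|^2\) is a quadratic form with operator norm at most \(\|\Gamma\|_{\op}\) and Frobenius norm at most \(\sqrt\ell\|\Gamma\|_{\op}\). Hence
\begin{equation}\label{eq:hw}
 \big|\|X\|^2-\operatorname{tr}\Gamma\big|\le\ell\|\Gamma\|_{\op}/100\qquad\text{w.o.p.}
\end{equation}
Infinite linear combinations are covered by passing to the limit.

Next, let \(U\) be a function of \(\varepsilon_1,\dots,\varepsilon_n\), and let \(U_s'\) be its value when \(\varepsilon_s\) is replaced by an independent copy. By \cite[Theorem 2]{BBLM}, for \(k\ge2\),
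\begin{equation}\label{eq:es}
 \|U-\E U\|_{L^k}\le C\big(k\|\mathcal V\|_{L^{k/2}}\big)^{1/2},
 \qquad
 \mathcal V=\sum_s\E\{(U-U_s')^2\mid\varepsilon_1,\dots,\varepsilon_n\}.
\end{equation}

\begin{lemma}\label{lem:trig}
\begin{enumerate}[label=(\alph*)]
\item \(|K_M(x)|+M^{-1}|\nu_M(x)|\le Ce^{-c\sqrt{M|x|}}\), \(|K_M(x)-1|\le2M|x|\), and \(\|\nu_M\|_2^2\le CM\).
\item Let \(G\) be analytic and bounded by \(G_0\) on the disc \(|\zeta-x|<3a\), where \(x\) is real and \(0<a\le1\). For each \(M\ge1\) there is a trigonometric polynomial \(P\) of degree less than \(M\) with \(\|P\|_\infty\le CG_0\) and \(|P-G|\le CG_0e^{-c\sqrt{Ma}}\) on \([x-a,x+a]\).
\item If \(\nu\) is a trigonometric polynomial of degree at most \(n/4\) and \(G\in C^1(\T)\), then \(|\av{\nu G}-\int\nu G|\le C\|\nu\|_\infty\|G'\|_1/n\).
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a function is supported in a fixed interval and that its \(j\)th derivative is bounded by \(C^{j+1}(j!)^2\) for all \(j\). Integrating by parts about \(c\sqrt{|\xi|}\) times shows that its Fourier transform is \(O(e^{-c\sqrt{|\xi|}})\). The standard bump \(w\), and hence \(yw(y)\), satisfies these derivative bounds. Poisson summation gives the first claim in (a). The other two follow from \(\sum_kw_{M,k}=1\), \(0\le w_{M,k}\le C/M\), and \(w_{M,k}=0\) unless \(M<k<2M\).

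For (b), take a cutoff with the same derivative bounds that equals one on \([-1,1]\) and vanishes outside \([-2,2]\). Multiply \(G(\lambda)\) by the cutoff evaluated at \((\lambda-x)/a\). By Cauchy's estimates and Leibniz's rule, the \(j\)th derivative of the product is at most \(G_0C^{j+1}(j!)^2a^{-j}\). Its \(k\)th Fourier coefficient is therefore at most \(CG_0ae^{-c\sqrt{|k|a}}\). Take for \(P\) the partial sum over \(|k|<M\).

For (c), let \(P\) be the convolution of \(G\) with a Jackson kernel of degree between \(n/4\) and \(n/2\). Then \(\|G-P\|_1\le C\|G'\|_1/n\) and \(\|P'\|_1\le\|G'\|_1\). Moreover, \(\av{\nu P}=\int\nu P\), and \(\av{|G-P|}\le\|G-P\|_1+C\|(G-P)'\|_1/n\).
\end{proof}

\subsection{Fractional-filtering perturbation}

The damping factor \(\varrho\) lets us work with the transfer function inside the unit disc, where it is smooth for all real exponents. Define
\[
 \Psi(\lambda)=\psi(\varrho e^{i\lambda}),\qquad
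 F=\log|\Psi|^2,\qquad
 R_\lambda(u)=\frac{\Psi(\lambda+u)}{\Psi(\lambda)},\qquad
 \delta=\frac{\ell}{L}\le\frac{2\ell^3}{n}.
\]
In the stationary version we also use \(R^\circ_\lambda(u)=\psi(e^{i(\lambda+u)})/\Psi(\lambda)\). By Assumption \ref{ass:model}, we have \(r\le n\), \(|F|\le n^2\), and
\begin{equation}\label{eq:slope}
 |(\log\Psi)'(\lambda)|\le CS(\lambda),\qquad
 S(\lambda)=1+\sum_{\omega\in\Omega}\frac1{|\lambda-\omega|+1/n}.
\end{equation}
By (iv), the terms of \(S\) other than that of the nearest singularity sum to at most \(Cn\ell^{-6}\log n\).

Call \(\lambda\in\T_n\) \emph{good} if it is at least \(\ell^5/n\) away from \(\Omega\cup\{0,\pi\}\). For good \(\lambda\), \eqref{eq:slope} gives
\begin{equation}\label{eq:flat}
 \sup_{|u|\le\delta}|R_\lambda(u)-1|\le C\delta S(\lambda)\le C\ell^{-2}.
\end{equation}
The block transforms
\[
 H_j(u)=\sum_{t=1}^Ng_te^{-i(jN+t)u}
\]
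are orthonormal. The functions \(H_j(u-i/n)\) are orthogonal and have norm at most one. Put \(H(u)=6\sqrt Ne^{-L|u|/3}\).

\begin{lemma}\label{lem:leak}
Both \(|H_j(u)|\) and \(|H_j(u-i/n)|\) are at most \(H(u)\). If \(G\) is \(R_\lambda\), \(1/R_\lambda\), or (in the stationary version) \(R^\circ_\lambda\), then \(\int H^2|G|^2\le n^C\), and the part of this integral over \(|u|>\delta\) is negligible.
\end{lemma}

\begin{proof}
At \(z=e^{-iu}\) or \(z=\varrho e^{-iu}\), the \(j\)th factor of \eqref{eq:taper} has modulus at most \(\min\{1,\pi/(\sqrt\varrho\,n_j|u|)\}\). This is at most \(1/(3\sqrt\varrho)\) for \(j\le L|u|/\pi\). The product is thus at most \(\varrho^{-L/2}3^{-\lfloor L|u|/\pi\rfloor}\le6e^{-L|u|/3}\). The coefficients of \eqref{eq:taper} sum to one, so the rescaling factor is at most \(\sqrt N\).

The integral of \(S\) over an arc of length \(\ell^6/n\) is at most \(C\log n\). Hence
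\[
 |F(\lambda+u)-F(\lambda)|\le C(1+n|u|/\ell^6)\log n\le C\log n+L|u|/3,
\]
and \(H^2|R_\lambda|^{\pm2}\le n^Ce^{-L|u|/3}\). Since \(L\delta=\ell\), this settles the first two cases.

For the third, it suffices to bound the integral of \(|\psi(e^{i\mu})/\Psi(\mu)|^2\) by \(n^C\). Up to a bounded factor, this function equals
\[
 \prod_{\omega\in\Omega}\big\{\varrho+(1-\varrho)^2|1-e^{i(\mu-\omega)}|^{-2}\big\}^{d_\omega}.
\]
The logarithm of each factor is \(O\{1/n+(n|\mu-\omega|)^{-2}\}\). By (iv), all factors but the nearest have a bounded product. The nearest is at most \(C+C|\mu-\omega|^{-1+2/A}\), which is integrable.
\end{proof}

For the rest of this section, \(I\) is either \(I_1\) or \(I_2\), and \(j\) runs over the corresponding \(\ell\) blocks. For a bounded function \(m\) on \(\T\), define an \(\ell\times n\) matrix, a random vector and a covariance matrix by
\[
 (\mathbf W_m)_{js}=\varrho^s\int H_j(u)m(u)e^{isu}\,du,\qquad
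 V_m(\lambda)=\ell^{-1/2}\mathbf W_m(\varepsilon_se^{is\lambda})_{s=1}^n,\qquad
 \Sigma_m=\mathbf W_m\mathbf W_m^* .
\]
The matrix \(\mathbf W_m\) is linear in \(m\), and \(\|\mathbf W_m\|_{\op}\le\|m\|_\infty\) by Bessel's inequality. For \(m\equiv1\), the vector \(V_1\) involves only the innovations in the \(\ell\) blocks, and \(\Sigma_1\) is diagonal with entries in \([e^{-2},1]\).

Call a nonrandom \(m\) \emph{admissible} if \(\|m-1\|_\infty\le1/\ell\). Then \(\|\Sigma_m-\Sigma_1\|_{\op}\le3/\ell\), and \eqref{eq:hw} gives
\begin{equation}\label{eq:Vrange}
 1/10\le\|V_m(\lambda)\|^2\le2\qquad\text{w.o.p.}
\end{equation}

\begin{lemma}\label{lem:linear}
For each \(\lambda\in\T_n\), w.o.p.,
\begin{equation}\label{eq:crude}
 |\log I(\lambda)-F(\lambda)|\le C\log n .
\end{equation}
For each good \(\lambda\) and admissible \(m\), w.o.p.,
\begin{equation}\label{eq:fine}
 \big|\log I(\lambda)-F(\lambda)-\log\|V_m(\lambda)\|^2\big|
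 \le C\delta+C\sup_{|u|\le\delta}|R_\lambda(u)-m(u)| .
\end{equation}
\end{lemma}

\begin{proof}
Let \(X=(D_j(\lambda)/\Psi(\lambda))_j\), so that \(I(\lambda)e^{-F(\lambda)}=\|X\|^2/\ell\). Separating the innovations with \(s\ge1\) from those with \(s\le0\) gives
\begin{equation}\label{eq:split}
 X=\sqrt\ell\,V_{R_\lambda}(\lambda)+X^\circ,\qquad
 X_j^\circ=\sum_{s\le0}\varepsilon_se^{is\lambda}\int H_j(u-i/n)R^\circ_\lambda(u)e^{isu}\,du .
\end{equation}
The two terms are independent, and \(X^\circ\) is absent in the zero-start version. Let \(\Gamma=\E XX^*\). Lemma \ref{lem:leak} gives \(\|\Gamma\|_{\op}\le n^C\).

For a lower bound, take a unit vector \(\mathbf a\) and put \(P=\sum_ja_jH_j\). Both \(R_\lambda\) and \(1/R_\lambda\) contain only nonnegative frequencies. Hence \(\int PR_\lambda e^{isu}\,du=0\) for \(s>n\), and \(\int(P/\overline{R_\lambda})e^{isu}\,du=0\) for \(s\le0\). The inner product of \(PR_\lambda\) and \(P/\overline{R_\lambda}\) is \(\|P\|_2^2=1\). Parseval's identity and Lemma \ref{lem:leak} now give
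\[
 1\le\|P/R_\lambda\|_2^2\sum_{s=1}^n\Big|\int PR_\lambda e^{isu}\,du\Big|^2
 \le n^C\|\mathbf a^\top\mathbf W_{R_\lambda}\|^2 .
\]
So all eigenvalues of \(\Gamma\) lie in \([n^{-C},n^C]\). Applying \eqref{eq:hw} to \(\Gamma^{-1/2}X\) proves \eqref{eq:crude}.

For \eqref{eq:fine}, consider a vector \(X'\) with coordinates \(\sum_s\theta_s\varepsilon_s\int H_jGe^{isu}\,du\), where \(|\theta_s|\le1\) and \(H_j\) may be replaced by \(H_j(\cdot-i/n)\). Its covariance has operator norm at most \(\sup_{|u|\le\delta}|G|^2+\ell\int_{|u|>\delta}H^2|G|^2\). If the last integral is negligible, \eqref{eq:hw} gives
\begin{equation}\label{eq:small}
 \ell^{-1/2}\|X'\|\le2\sup_{|u|\le\delta}|G(u)|+\delta\qquad\text{w.o.p.}
\end{equation}
With \(G=R_\lambda-m\), this bounds \(\|V_{R_\lambda}(\lambda)-V_m(\lambda)\|\).

To bound \(X^\circ\), replace the factor \(\psi_X(e^{i(\lambda+u)})\) in \(R^\circ_\lambda(u)\) by its value at \(u=0\). Since \(\lambda\) is good, the resulting function is analytic on the complex disc \(|u|<3\delta\), with logarithmic derivative \(O(n/\ell^5)\). It is bounded at \(u=i/n\), and hence on the disc. On \([-\delta,\delta]\) it differs from \(R^\circ_\lambda\) by \(O(\delta)\). As \(N\delta\ge\ell\), Lemma \ref{lem:trig}(b) yields a trigonometric polynomial \(P^\circ\) of degree less than \(N\), bounded by \(C\), with \(|R^\circ_\lambda-P^\circ|\le C\delta\) on \([-\delta,\delta]\). Every block starts after time \(N\). Therefore \(X^\circ\) is unchanged when \(R^\circ_\lambda\) is replaced by \(R^\circ_\lambda-P^\circ\), and \eqref{eq:small} gives \(\ell^{-1/2}\|X^\circ\|\le C\delta\) w.o.p.

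Thus \(\|\ell^{-1/2}X-V_m(\lambda)\|\) is bounded by the right side of \eqref{eq:fine}, which is \(o(1)\) by \eqref{eq:flat}. In view of \eqref{eq:Vrange}, we may take logarithms.
\end{proof}

\subsection{Weighted log-periodogram sums}

For admissible \(m\), put
\[
 \beta(m)=\E\log(Z^*\Sigma_mZ/\ell),
\]
where \(Z\) is a standard circular Gaussian vector in \(\Cc^\ell\). This quantity is bounded. The next lemma allows a different multiplier at each frequency, which is needed near clusters of singularities.

\begin{lemma}\label{lem:sums}
Let \(\nu\) be a nonrandom function on \(\T_n\) that vanishes outside the good frequencies. Let \(m_\lambda\) be admissible for each \(\lambda\) in its support. Then, w.o.p.,
\[
 \Big|\frac1n\sum_\lambda\nu(\lambda)\big\{\log\|V_{m_\lambda}(\lambda)\|^2-\beta(m_\lambda)\big\}\Big|
 \le\frac{\ell^3}{\sqrt n}\av{|\nu|^2}^{1/2}.
\]
\end{lemma}

\begin{proof}
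It suffices to prove half of this bound for real \(\nu\) with \(\av{\nu^2}=1\). Put \(\alpha=\ell^{3/2}n^{-1/2}\). Then
\begin{equation}\label{eq:Hmass}
 \int H\le C\alpha,\qquad \sup_\mu\av{H(\mu-\cdot)}\le C\alpha .
\end{equation}
Write \(V(\lambda)=V_{m_\lambda}(\lambda)=\sum_{s=1}^nv_s(\lambda)\varepsilon_s\). We have \(\|v_s(\lambda)\|\le C\alpha\) and \(\sum_s\|v_s(\lambda)\|^2\le4\).

Fix a smooth compactly supported function on \((0,\infty)\) that equals the logarithm on \([1/10,2]\), and let \(\varphi(x)\) be its value at \(\|x\|^2\). The first three derivatives of \(\varphi\) on \(\Cc^\ell=\R^{2\ell}\) are bounded, as multilinear forms, by an absolute constant. By \eqref{eq:Vrange}, it is enough to study \(U=\av{\nu\,\varphi(V)}\).

\emph{Mean.} Replace the innovations one at a time by standard normal variables. Taylor's formula shows that \(\E\varphi(V(\lambda))\) changes by at most \(C\sum_s\|v_s(\lambda)\|^3\le C\alpha\). The resulting Gaussian vector has Hermitian covariance \(\Sigma_{m_\lambda}/\ell\). To compare it with a circular vector, put \(Q(x)=\sum_{s=1}^n\varrho^{2s}e^{isx}\), so that \(|Q(x)|\le C\min(n,1/|x|)\). For good \(\lambda\),
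\[
 |\E V_j(\lambda)V_{j'}(\lambda)|
 \le\frac4\ell\iint H(u)H(u')|Q(2\lambda+u+u')|\,du\,du'
 \le\frac{C\alpha^2}{\ell\,|2\lambda|}.
\]
Here we used that \(|2\lambda|\ge4\delta\) and that the mass of \(H\) outside \([-\delta,\delta]\) is negligible. By Gaussian interpolation, changing a real covariance matrix changes the expectation of \(\varphi\) by at most \(C\) times the sum of the absolute changes in its entries. Finally, \(\E\varphi(\ell^{-1/2}\Sigma_m^{1/2}Z)-\beta(m)\) is negligible, since the two integrands agree w.o.p.\ and have bounded second moments. Therefore
\[
 |\E\varphi(V(\lambda))-\beta(m_\lambda)|\le C\alpha+C\ell\alpha^2/|2\lambda| .
\]
Since \(n^{-1}\sum_{\lambda\text{ good}}|2\lambda|^{-2}\le Cn/\ell^5\), the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mean}
 \Big|\E U-\frac1n\sum_\lambda\nu(\lambda)\beta(m_\lambda)\Big|\le C\alpha .
\end{equation}

\emph{Fluctuation.} The derivative \(\partial_sU\) with respect to \(\varepsilon_s\) equals \(\varrho^s\operatorname{Re}\int G(\mu)e^{is\mu}\,d\mu\), where
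\[
 G(\mu)=\frac1{n\sqrt\ell}\sum_\lambda\nu(\lambda)\,m_\lambda(\mu-\lambda)
 \sum_j\overline{\nabla_j\varphi(V(\lambda))}\,H_j(\mu-\lambda)
\]
and the gradient is viewed as a vector in \(\Cc^\ell\). By \eqref{eq:Hmass},
\[
 |G(\mu)|^2\le C\av{|\nu|H(\mu-\cdot)}^2\le C\alpha\av{\nu^2H(\mu-\cdot)}.
\]
Bessel's inequality gives \(\sum_s(\partial_sU)^2\le C\alpha^2\) for all values of the innovations. Also \(|\partial_s^2U|\le\kappa_s:=C\av{|\nu|\,\|v_s\|^2}\). Since \(\max_s\kappa_s\le C\alpha^2\) and \(\sum_s\kappa_s\le C\), we have \(\sum_s\kappa_s^2\le C\alpha^2\). Taylor's formula gives
\[
 |U-U_s'|\le|\partial_sU|\,|\varepsilon_s-\varepsilon_s'|+\kappa_s|\varepsilon_s-\varepsilon_s'|^2,
\]
and so \(\mathcal V\le C\alpha^2(1+\max_s\varepsilon_s^4)\). For \(k=2\lceil\log n\rceil\), the sub-Gaussian condition and \eqref{eq:es} yield
\[
 \|U-\E U\|_{L^k}\le C\alpha\log^{3/2}n\le C\ell^2/\sqrt n .
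\]
Thus \(|U-\E U|\) exceeds \(\ell^3/(4\sqrt n)\) with probability at most \((C/\ell)^k\), which is negligible. Together with \eqref{eq:mean}, this proves the lemma.
\end{proof}

\section{Proof of the main theorems}\label{sec:proof}

\subsection{Local approximation of the scan}

Singularities outside an arc can bias the log-periodogram inside it by much more than \(\tau_M\). The point of the next proof is that this bias is analytic, and is therefore removed by the kernel \(\nu_M\).

\begin{lemma}\label{lem:scan}
The following holds w.o.p.\ for all powers of two \(M\in[M_0,n/\ell^7]\) and all \(x\in\T_n\). If \(J_{M,x}\cap\Omega=\varnothing\), then \(|T_M(x)|\le\tau_M\). If \(J_{M,x}\cap\Omega=\{\omega\}\), then
\[
 |T_M(x)-d_\omega K_M(x-\omega)|\le\tau_M .
\]
\end{lemma}

\begin{proof}
Fix \((M,x)\). In the first case put \(\omega=x\) and \(d_\omega=0\). Write
\[
 a=\ell/M\in[\ell^8/n,1],\qquad \nu=\nu_M(x-\cdot),\qquad J=\{\lambda:|\lambda-x|\le a/4\}.
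\]
By Lemma \ref{lem:trig}(a), \(\|\nu\|_\infty\le CM\), \(\av{|\nu|^2}\le CM\), and \(\nu\) is negligible outside \(J\). Factor \(\Psi=\Psi_{\near}\Psi_{\far}\), where \(\Psi_{\far}\) collects the fractional factors with frequencies outside \(J_{M,x}\). Write \(F=F_{\near}+F_{\far}\) accordingly.

\emph{The distant factors.} The function \(\log\Psi_{\far}\) continues analytically to the disc \(|\zeta-x|<7a/8\). There,
\[
 |(\log\Psi_{\far})'(\zeta)|\le C\sum_{\omega'\in\Omega\setminus J_{M,x}}|x-\omega'|^{-1}
 \le C(a^{-1}+n\ell^{-6}\log n)\le n/\ell^5 .
\]
Note that \(\delta\le a/8\). For \(|\zeta-x|<3a/4\), define
\[
 m_\zeta(u)=\Psi_{\far}(\zeta+u)/\Psi_{\far}(\zeta)\quad\text{if }|u|\le\delta,
 \qquad m_\zeta(u)=1\quad\text{otherwise}.
\]
These multipliers are admissible. The matrix \(\Sigma(\zeta)=\mathbf W_{m_\zeta}\mathbf W_{m_{\bar\zeta}}^*\) is analytic in \(\zeta\) and is within \(3/\ell\) of \(\Sigma_1\) in operator norm. Consequently,
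\[
 \beta(1)+\E\log\frac{Z^*\Sigma(\zeta)Z}{Z^*\Sigma_1Z}
\]
is a bounded analytic extension of \(\lambda\mapsto\beta(m_\lambda)\), because the ratio is always within \(C/\ell\) of one. Likewise \(F_{\far}\) extends as \(\log\Psi_{\far}(\zeta)+\overline{\log\Psi_{\far}(\bar\zeta)}\), which is bounded by \(n^2\).

By Lemma \ref{lem:trig}(b), the function \(F_{\far}(\lambda)+\beta(m_\lambda)\) differs negligibly on \(J\) from a trigonometric polynomial \(P\) of degree less than \(M\), with \(\|P\|_\infty\le Cn^2\). All frequencies of \(\nu P\) lie in \((-3M,0)\), so \(\av{\nu P}=0\). Hence
\begin{equation}\label{eq:far}
 \frac1n\sum_{\lambda\in J\cap\T_n}\nu(\lambda)\{F_{\far}(\lambda)+\beta(m_\lambda)\}
 \quad\text{is negligible}.
\end{equation}

\emph{The stochastic error.} For good \(\lambda\in J\),
\[
 \sup_{|u|\le\delta}|R_\lambda(u)-m_\lambda(u)|\le C\delta(1+|\lambda-\omega|^{-1}).
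\]
At these frequencies we use \eqref{eq:fine} and Lemma \ref{lem:sums}. The other grid points of \(J\) lie within \(\ell^5/n\) of \(\omega\), \(0\) or \(\pi\). There are \(O(\ell^5)\) of them, and at these we use \eqref{eq:crude}. Thus, w.o.p.,
\begin{equation}\label{eq:noise}
 \Big|\frac1n\sum_{\lambda\in J\cap\T_n}\nu(\lambda)\{\log I_1(\lambda)-F(\lambda)-\beta(m_\lambda)\}\Big|
 \le C\ell^3\sqrt{\frac Mn}+\frac{CM\ell^5\log n}{n}
 \le C\ell^3\sqrt{\frac Mn}.
\end{equation}

\emph{The signal.} Outside \(J\), the weight \(\nu\) is negligible, while \(\log I_1\) and \(F_{\near}\) are \(O(n^2)\) on the grid. By \eqref{eq:far} and \eqref{eq:noise},
\[
 T_M(x)=\av{\nu F_{\near}}+O(\ell^3\sqrt{M/n}).
\]
Since \(\|F_{\near}'\|_1\le C\log n\), Lemma \ref{lem:trig}(c) shows that \(\av{\nu F_{\near}}\) is within \(CMn^{-1}\log n\) of
\[
 \int\nu F_{\near}=\sum_kw_{M,k}\varrho^k(b_k+d_\omega e^{-ik\omega})e^{ikx}
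 =d_\omega K_M(x-\omega)+O(\sqrt{M/n}).
\]
The last step uses Assumption \ref{ass:model}(iii) and \(1-\varrho^k\le2M/n\). The total error is at most \(C\ell^3\sqrt{M/n}\le\tau_M\). A union bound over \((M,x)\) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poles}}

Work on the event of Lemma \ref{lem:scan}. Every significant arc meets \(\Omega\), and the accepted arcs are disjoint. This proves (a).

Let \(\omega\) be resolvable, and let \(M_\omega\) be the largest power of two not exceeding \(nd_\omega^2/(16\ell^8)\). By \eqref{eq:resolvable} and \(|d_\omega|\le A\), it lies in \([M_0,n/\ell^7]\), and
\begin{equation}\label{eq:radius}
 \tau_{M_\omega}\le\frac{|d_\omega|}{4},\qquad
 \frac{\ell}{M_\omega}\le\frac{32\ell^9}{nd_\omega^2}\le\frac{32\Delta_\omega}{\ell}.
\end{equation}
Let \(x\) be a grid point nearest to \(\omega\). The arc \(J_{M_\omega,x}\) contains \(\omega\) and no other singularity, and \(|K_{M_\omega}(x-\omega)|\ge1-2\pi M_\omega/n\ge3/4\). Hence \(|T_{M_\omega}(x)|\ge2\tau_{M_\omega}\), and the arc is significant.

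This arc is either accepted or meets an accepted arc that is no longer than itself. In both cases some accepted arc has radius at most \(\ell/M_\omega\) and lies within distance \(4\ell/M_\omega<\Delta_\omega\) of \(\omega\). By (a) it contains a singularity, which can only be \(\omega\). With \eqref{eq:radius}, this proves (b).

If all singularities are resolvable, (a) and (b) give a bijection between \(\Omega\) and the accepted arcs. By \eqref{eq:radius}, the distance between two centres is within a factor \(1\pm64/\ell\) of the distance between the corresponding singularities. Thus \(\widehat\Delta\in[\Delta_\omega/2,2\Delta_\omega]\), and the scale \(M\) in \eqref{eq:dhat} lies in
\[
 [2\ell/\Delta_\omega,\,16\ell/\Delta_\omega]\subset[M_0,n/\ell^7].
\]
The arc \(J_{M,\widehat\omega}\) has radius between \(\Delta_\omega/16\) and \(\Delta_\omega/2\), so it contains \(\omega\) and no other singularity. Lemmas \ref{lem:scan} and \ref{lem:trig}(a) give
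\[
 |\widehat d-d_\omega|\le\tau_M+2M|d_\omega|\,|\widehat\omega-\omega|
 \le\frac{4\ell^{9/2}}{(n\Delta_\omega)^{1/2}}+\frac{C\ell^{10}}{n|d_\omega|\Delta_\omega}
 \le\frac{C\ell^5}{(n\Delta_\omega)^{1/2}},
\]
where the last inequality uses \eqref{eq:resolvable}. This proves (c). \(\square\)

\subsection{Short-memory approximation and population separation}

We now assume the hypotheses of Theorem \ref{thm:orders}, and constants may also depend on the compact set in Assumption \ref{ass:arma}. Put
\[
 \eta_n=(r+1)\ell^6/\sqrt n\le1/\ell,\qquad k_0=p_0+q_0 .
\]

\begin{lemma}\label{lem:short}
W.o.p., \(\widehat r=r\) and \(\sum_{k\ge0}|[\widehat\psi_X-\psi_X]_k|\le C\eta_n/\log n\).
\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{lem:scan}, so that \(\widehat r=r\) and the accepted arcs cover \(\Omega\). Since \(\sum_\omega\Delta_\omega\le2\pi\), their total length is at most \(C/\ell\) by \eqref{eq:radius}. Hence \(\int(1-\chi)\le C/\ell+Cr\ell/M_*\le C/\ell\), and
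\begin{equation}\label{eq:Cinv}
 \|\mathbf C-\mathrm{Id}\|_{\op}\le(2h+1)\int(1-\chi)\le1/2 .
\end{equation}
By Lemma \ref{lem:trig}(a) and \(\|K_{M_*}\|_2^2\ge1/M_*\), the value \(\chi(\omega)\) is negligible for each \(\omega\in\Omega\).

Fix \(|j|\le h\) and let \(\nu=\Lambda\phi_j\). The degree of \(\phi_j\) is at most \(2M_*\le n/4\). So \(\av{\nu}=0\), and \(\nu/(2M_*)\) is the difference between \(\phi_j\) and one of its Fej\'er means. In particular, \(\|\nu\|_\infty\le4M_*\).

Apply Lemma \ref{lem:linear} to \(I_2\) with \(m\equiv1\). The mask and the event of Lemma \ref{lem:scan} depend only on innovations up to time \((\ell+1)N\). The vectors \(V_1(\lambda)\) for \(I_2\) depend only on later innovations. We may therefore apply Lemma \ref{lem:sums} conditionally on the earlier innovations. There are \(O((r+1)\ell^5)\) grid points that are not good, and \(\av S+\|F'\|_1\le C(r+1)\log n\). The constant \(\beta(1)\) drops out because \(\av\nu=0\). With \eqref{eq:flat} and Lemma \ref{lem:trig}(c), we obtain, w.o.p.,
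\begin{equation}\label{eq:yerror}
 \Big|y_j-\int\nu F\Big|
 \le\frac{C\ell^3M_*}{\sqrt n}+\frac{CM_*(r+1)\ell^5\log n}{n}
 \le\frac{C\eta_n}{\ell}.
\end{equation}

Put \(b_0=-\sum_\omega d_\omega\) and \(b(\lambda)=\sum_{k\in\mathbb Z}b_{|k|}e^{ik\lambda}\), so that \(\|b\|_\infty\le C(r+1)\). Let \(\widetilde\phi_j=e^{-\Lambda/n}\phi_j\). For \(k\ne0\), the \(k\)th Fourier coefficient of \(F\) is \(\varrho^{|k|}c_{|k|}\). Hence \eqref{eq:cepstrum} and the symmetry of \(\Omega\) give the identity
\begin{equation}\label{eq:identity}
 \int(\Lambda\phi_j)F=\sum_{\omega\in\Omega}d_\omega\widetilde\phi_j(\omega)+\int\widetilde\phi_j\,b .
\end{equation}
The operators \(e^{-s\Lambda}\), \(s>0\), are convolutions with Poisson kernels. Therefore \(\|\widetilde\phi_j-\phi_j\|_\infty\le\|\nu\|_\infty/n\), and replacing \(\widetilde\phi_j\) by \(\phi_j\) in \eqref{eq:identity} costs at most \(C(r+1)M_*/n\). After this replacement the sum over \(\Omega\) is negligible, and the integral equals \(\sum_k\chi_{j-k}b_{|k|}\). The terms with \(|k|>h\) have a negligible sum, since \(b_k\) decays geometrically. By \eqref{eq:yerror},
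\[
 \max_{|j|\le h}\Big|y_j-\sum_{|k|\le h}\chi_{j-k}b_{|k|}\Big|\le C\eta_n/\ell .
\]
Now \eqref{eq:Cinv} gives \(\sum_{k=1}^h|\widehat b_k-b_k|\le Ch\eta_n/\ell\le C\eta_n/\log n\). Absolutely summable power series form a Banach algebra, on whose bounded sets the exponential is Lipschitz. The lemma follows.
\end{proof}

The next lemma is the usual coprimality argument, used in a similar way in \cite{Cai}. Only finitely many candidate orders need to be separated from the truth.

\begin{lemma}\label{lem:sep}
For \(p+q\le k_0\), consider the linear map
\[
 \mathcal L_{p,q}\Phi=\big([\Phi\psi_X]_k\big)_{q<k\le2k_0+1}
\]
on polynomials of degree at most \(p\). If \((p,q)\ne(p_0,q_0)\), then \(\|\mathcal L_{p,q}\Phi\|\ge c\|\Phi\|_2\). If \((p,q)=(p_0,q_0)\), the same bound holds whenever \(\Phi(0)=0\).
\end{lemma}

\begin{proof}
Suppose that \(\Phi\ne0\) and \(\mathcal L_{p,q}\Phi=0\). Let \(\Theta\) be the Taylor polynomial of degree \(q\) of \(\Phi\psi_X\). The polynomial \(\Phi\Theta_0-\Theta\Phi_0\) has degree at most \(2k_0\) and a zero of order at least \(2k_0+2\) at the origin, so it vanishes. By coprimality, \((\Phi,\Theta)\) is a nonzero polynomial multiple of \((\Phi_0,\Theta_0)\). Since \(p+q\le k_0\), this forces \((p,q)=(p_0,q_0)\) and a constant multiple, so that \(\Phi(0)\ne0\). The maps are thus injective on the stated spaces. Compactness gives a uniform constant.
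\end{proof}

\subsection{Final proof of Theorem \ref{thm:orders}}

Work on the event of Lemma \ref{lem:short}, where \(\pi_n=\eta_n^2\to0\). Inserting \(\Phi_0\) in the least-squares problem gives
\begin{equation}\label{eq:true}
 \mathrm{RSS}(p_0,q_0)\le C\pi_n/\log^2n,
 \qquad
 \mathrm{HIC}(p_0,q_0)<(k_0+1)\pi_n .
\end{equation}
Since \(\mathrm{RSS}\ge0\), no candidate with \(p+q>k_0\) can minimize the criterion.

Let \(\widehat{\mathcal L}_{p,q}\) be the map of Lemma \ref{lem:sep} with \(\widehat\psi_X\) in place of \(\psi_X\). By Lemma \ref{lem:short}, it satisfies the same bounds with constant \(c/2\) for large \(n\). For any other candidate with \(p+q\le k_0\), the constraint \(\Phi(0)=1\) therefore gives
\[
 \mathrm{HIC}(p,q)\ge c^2/4>(k_0+1)\pi_n .
\]
Hence \((\widehat p,\widehat q)=(p_0,q_0)\).

Finally, \(\widehat\Phi-\Phi_0\) vanishes at the origin. By \eqref{eq:true} and Lemma \ref{lem:short},
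\[
 \frac c2\|\widehat\Phi-\Phi_0\|_2
 \le\|\widehat{\mathcal L}_{p_0,q_0}\widehat\Phi\|+\|\widehat{\mathcal L}_{p_0,q_0}\Phi_0\|
 \le C\eta_n/\log n .
\]
The polynomials \(\widehat\Theta\) and \(\Theta_0\) are the Taylor polynomials of degree \(q_0\) of \(\widehat\Phi\widehat\psi_X\) and \(\Phi_0\psi_X\). They too differ by at most \(C\eta_n/\log n\). For large \(n\) the two errors sum to at most \(\eta_n\), and the exceptional probability is at most \(n^{-2}\). \(\square\)

\end{document}
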